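# Local Access Is Exponentially Weaker than Random Access under Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator may let a planner query any state (random access) or only states it has already seen (local access). For linear value functions with zero inherent Bellman error, both protocols admit polynomial query cost. We show that they separate exponentially just beyond the linear case. Suppose that the inherent Bellman error is zero and that each candidate value function is either linear in $d$ features or a leaky ReLU of a linear function. With random access, a variant of least-squares value iteration finds an $\varepsilon$-optimal policy in $\widetilde O(d^2H^3/\varepsilon^2)$ queries, for every MDP of horizon $H$ and every feature map. With local access, $\exp(\Omega(\min\{d,\sqrt H\}))$ queries can be necessary. This holds even with two actions, deterministic transitions and a leaky ReLU arbitrarily close to the identity. We then show that the gap disappears without completeness. If only the optimal action-value function is assumed representable, then for every positively homogeneous class, including linear functions and ReLU networks, random access is polynomially equivalent to online interaction with no simulator at all.

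## 1 Introduction

A reinforcement learning (RL) agent that collects its own data can do so under three protocols of increasing power.

- *Online access.* The agent runs episodes from the initial state.
- *Local access.* The agent may also return to any state it has observed, for example by reloading a checkpoint.
- *Random access.* The agent receives the list of all states and may query any of them. This is also called a generative model.

Value iteration is easiest to analyze under random access, but real simulators usually offer only local access. Hao et al. [2022], motivated by Go-Explore [Ecoffet et al., 2021], proposed Confident-LSVI to bridge the two for linear classes with low inherent Bellman error (IBE). They asked whether local access makes planning fundamentally harder, and whether their approach extends to richer function classes.

Both questions concern a general principle: *if a function class can be planned with efficiently under random access, whatever the state space, then it can also be planned with efficiently under local access.* The principle is plausible because a local planner can treat the states found so far as the whole state space, and restart when it finds a surprising one.

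We prove that the principle is false under zero IBE, also called Bellman completeness. We also prove that a much stronger form of it is true under realizability alone.

1. **An exponential separation.** Let each value function be a generalized linear function with one of two known links. Under zero IBE, random access costs $\widetilde O(d^2H^3/\varepsilon^2)$ queries, with no assumption on the features (Theorem 5.1). Local access can cost exponentially many (Theorems 5.2 and 5.3). With a single link even online access is polynomial, so two links is the smallest number for which this can happen.
2. **A collapse without completeness.** Suppose only that $Q^*$ belongs to a positively homogeneous class. Then a random-access planner with $N$ queries implies an *online* learner using $N\cdot\mathrm{poly}(H/\varepsilon)$ episodes, times the metric entropy of the class (Theorem 5.4). In particular, simulators give at most a polynomial minimax advantage under linear $Q^*$-realizability, for every dimension, horizon and number of actions.

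## 2 Related Work

We group earlier results by their structural assumption.

**Low inherent Bellman error** For linear classes, Zanette et al. [2020] gave a sample-efficient online algorithm. At zero IBE, computationally efficient online algorithms are known for few actions [Golowich and Moitra, 2024] and for arbitrary finite action sets [Fan, 2026]. For general complete classes, online learning is polynomial in the eluder dimension and the metric entropy [Jin et al., 2021]. This covers generalized linear classes with one link whose slope is bounded above and below [Russo and Van Roy, 2013].

**$Q^*$-realizability** Linear $Q^*$-realizability admits exponential lower bounds even with random access [Weisz et al., 2021, 2022a]. An action gap makes the problem polynomial under local access [Li et al., 2021] but not online [Wang et al., 2021]. Mhammedi et al. [2024] showed that local access suffices for general classes under coverability.

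**$Q_\pi$-realizability** For linear classes, the random-access guarantees of Lattimore et al. [2020] were carried over to local access by Yin et al. [2022] and Weisz et al. [2022b].

**Additional related works** Some random-access algorithms assume that the instance contains helpful states. Examples are a core set whose convex hull covers all features [Shariff and Szepesvári, 2020], and a feature set rich enough to identify a neural network [Huang et al., 2021]. Our upper bound makes no such assumption. Access protocols in agnostic policy learning are compared by Jia et al. [2023] and Krishnamurthy et al. [2025].

**Remark 2.1.** The resulting worst-case query costs are as follows.

| Assumption | Online | Local | Random |
|---|---|---|---|
| zero IBE, one link | polynomial | polynomial | polynomial |
| zero IBE, two links | **exponential** | **exponential** | **polynomial** |
| $Q^*$-realizability, homogeneous class | $\boldsymbol{N\cdot\mathrm{poly}}$ | $N\cdot\mathrm{poly}$ | $N$ |

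The bold entries are proved here.

## 3 Problem Setting

**Notation** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean, and $\mathbb B$ is the unit ball of $\mathbb R^d$. For a distribution $\nu$ and a function $g$, we write $\nu g$ for the mean of $g$ and $\|g\|_\nu=(\nu g^2)^{1/2}$. The leaky ReLU with slope $\alpha\in(0,1)$ is $\sigma_\alpha(u)=\max\{u,\alpha u\}$.

**Finite-horizon MDP** The state space $\mathcal S$ is a disjoint union of finite stages $\mathcal S_1,\dots,\mathcal S_H$, with initial state $s_1$. The action set $\mathcal A$ is finite. A pair $(s,a)$ of stage $h$ yields a random reward in $[-3,3]$ with mean $R(s,a)$. If $h<H$, it also yields a state $s'\sim P(\cdot|s,a)$ of stage $h+1$.

A policy maps states to distributions over actions. The functions $V_\pi$, $V^*$ and $Q^*$ refer to total expected reward. The *error* of $\pi$ is

$$V^*(s_1)-V_\pi(s_1)=\mathbb E^\pi\sum_{h=1}^H\big(V^*(s_h)-Q^*(s_h,a_h)\big).\tag{3.1}$$

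For a function $f$ of state-action pairs, let $V_f(s)=\max_a f(s,a)$ and $\mathcal Tf=R+PV_f$.

**Function approximation** An *instance* is an MDP together with a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb B$. The agent knows a class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, where $\mathcal F_h$ consists of functions $\mathbb B\to[-1,1]$. We put $\mathcal F_{H+1}=\{0\}$ and abbreviate $f(\phi(s,a))$ to $f(s,a)$. The instance is *realizable* if $Q^*$ is given by an element of $\mathcal F$.

**Definition 3.1** (Inherent Bellman error)**.**

$$\mathcal I=\max_{h\in[H]}\ \sup_{f\in\mathcal F_{h+1}}\ \inf_{g\in\mathcal F_h}\ \max_{(s,a)\in\mathcal S_h\times\mathcal A}|g(s,a)-\mathcal Tf(s,a)|.$$

**Definition 3.2** (Function classes)**.** We call $\mathcal F$ an *$m$-link class with slope $\alpha$* if each $\mathcal F_h$ is a union of at most $m$ sets of the form $\mathcal F_{h,j}=\{\chi(\langle w,\cdot\rangle):w\in W\}$. Here $W$ is compact, both $W$ and $\chi$ may depend on $(h,j)$, and

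$$\alpha(u-v)\le\chi(u)-\chi(v)\le u-v\qquad\text{for }u\ge v.$$

We call $\mathcal F$ *homogeneous* if $f(cv)=cf(v)$ for all $h$, $f\in\mathcal F_h$, $v\in\mathbb B$ and $c\in[0,1]$.

Linear functions, their leaky ReLUs, and ReLU networks whose biases enter through a constant feature are all homogeneous.

**Definition 3.3** (Simulator access)**.** A query $(s,a)$ returns an independent sample of the reward and the next state. A random-access planner knows $\mathcal S$ and $\phi$ and may query any pair. A local-access planner may query only $s_1$ and states returned earlier, whose features it sees. An online learner queries along episodes started at $s_1$.

A planner with query cost $N$ makes at most $N$ queries and returns a policy.

## 4 Algorithms

Algorithm 1 is for random access and $m$-link classes. It fits each link on an optimal design, then chooses among the fits by querying where they disagree most. The design step follows Lattimore et al. [2020]. The selection step is a sup-norm version of minimum-distance selection [Devroye and Lugosi, 2001].

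**Algorithm 1** Selective-LSVI

Input: a sample size $n_0$. Set $f_{H+1}=0$. For $h=H,\dots,1$:

1. Compute a design $\rho$ on $\mathcal S_h\times\mathcal A$ as in Lemma B.1.
2. At each pair in the support of $\rho$, let $\hat y$ be the average of $n_0$ samples of $r+V_{f_{h+1}}(s')$.
3. For each $j$, let $g_j$ minimize $\|g-\hat y\|_\rho$ over $g\in\mathcal F_{h,j}$.
4. For each $j<j'$, pick a pair maximizing $|g_j-g_{j'}|$. Compute $\hat y$ on the set $\mathcal D$ of these pairs from fresh samples.
5. Let $f_h$ be the $g_j$ that minimizes $\max_{\mathcal D}|g_j-\hat y|$.

Return the greedy policy of $(f_1,\dots,f_H)$.

Algorithm 2 is for online access and homogeneous classes. It uses a finite subset $\bar{\mathcal F}\subseteq\mathcal F$, and sees a state only through its feature tuple $x=(\phi(s,a))_a\in\mathcal X:=\mathbb B^{\mathcal A}$. Write $f_h(x,a)=f_h(x_a)$ and

$$\Delta_{f,h}(x,a)=V_{f_h}(x)-f_h(x,a)\in[0,2].$$

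Given a distribution $\mu$ over $f\in\bar{\mathcal F}$ and a number $\lambda\ge1$, set $G_{H+1}=0$, $G_h(x)=\min_aG_h(x,a)$ and

$$G_h(x,a)=\mathbb E_\mu\Delta_{f,h}(x,a)+\sup_\nu\Big\{\nu G_{h+1}-\lambda\operatorname{Var}_\mu\big[f_h(x,a)-\nu V_{f_{h+1}}\big]\Big\}.\tag{4.1}$$

The supremum is over finitely supported distributions on $\mathcal X$. Thus $G$ measures regret minus information when an adversary chooses the transitions. It has the following dual certificate.

**Lemma 4.1.** For each $(\mu,h,x,a)$ there are numbers $e_f\in[-4,4]$ such that, for all $x'\in\mathcal X$ and $r\in\mathbb R$,

$$\mathbb E_\mu\big[\Delta_{f,h}(x,a)-2\lambda e_f\delta_f+\lambda e_f^2\big]\le G_h(x,a)-G_{h+1}(x'),$$

where $\delta_f=f_h(x,a)-r-V_{f_{h+1}}(x')$.

**Algorithm 2** Online learner

Input: $\bar{\mathcal F}$, $\lambda$, $T$. Let $\beta=1/(200\lambda H)$ and let $\mu_1$ be uniform. For $i=1,\dots,T$:

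1. Compute $G$ for $\mu_i$. Let $\pi_i$ play an action minimizing $G_h(x,a)$.
2. Run one episode of $\pi_i$. Let $\Delta_{f,h}$, $e_{f,h}$ and $\delta_{f,h}$ be the quantities of Lemma 4.1 at its $h$-th transition.
3. Set $L_i(f)=\sum_h(\Delta_{f,h}-2\lambda e_{f,h}\delta_{f,h})$ and $\mu_{i+1}(f)\propto\mu_i(f)\exp(\beta L_i(f))$.

Return $\pi_i$ for a uniformly random $i\in[T]$.

**Remark 4.2.** Algorithm 2 follows the exploration-by-optimization template [Lattimore and Szepesvári, 2020, Foster et al., 2022], and (4.1) is a form of decision-estimation coefficient [Foster et al., 2021]. Related upper bounds that avoid the size of the model class appear in Chen and Rakhlin [2025] and Liu et al. [2025]. Our contribution is to bound $G$ using the *random-access* query cost.

## 5 Analysis

We first show that a few links cost little under random access.

**Theorem 5.1** (Random access is efficient)**.** Let $\mathcal F$ be an $m$-link class with slope $\alpha$, and let $\varepsilon,\delta\in(0,1)$. With $d_0$ as in Lemma B.1, set

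$$\eta=\frac{\alpha\varepsilon}{28H\sqrt d},\qquad n_0=\Big\lceil\frac{32}{\eta^2}\ln\frac{2H(d_0+m^2)}{\delta}\Big\rceil.$$

On every instance, Algorithm 1 makes $\widetilde O\big((d+m^2)dH^3/(\alpha\varepsilon)^2\big)$ queries. With probability at least $1-\delta$, its error is at most $\varepsilon+28H\sqrt d\,\mathcal I/\alpha$.

Our main result is that no local planner can do the same.

**Theorem 5.2** (Local access is exponentially weaker)**.** For every $\alpha\in(0,1)$ there is $c_\alpha>0$ with the following property. Whenever $\min\{d,\sqrt H\}\ge1/c_\alpha$, there is a finite class $\mathcal F$ with

$$\mathcal F_h\subseteq\{\langle w,\cdot\rangle:w\in\mathbb B\}\cup\{\sigma_\alpha(\langle w,\cdot\rangle):w\in\mathbb B\}\quad\text{for all }h,$$

and a family of instances with $\mathcal I=0$, two actions and deterministic transitions. Every local-access planner whose expected error is below $\alpha(1-\alpha)/128$ on all these instances has query cost at least

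$$\exp\big(c_\alpha\min\{d,\sqrt H\}\big).$$

The instances share one state space and one feature map. The bound holds even if the planner knows both, as well as the family.

The separation also holds in the discounted setting of Hao et al. [2022]. There $\mathcal Tf=R+\gamma PV_f$, and each candidate uses one weight vector and one link on the entire state space.

**Theorem 5.3** (Discounted MDPs)**.** Fix $\alpha\in(0,1/3]$. Consider $\gamma$-discounted MDPs with a finite class $\mathcal F$ satisfying $\mathcal T\mathcal F\subseteq\mathcal F$. Suppose each member is bounded by 1 on $\mathcal S\times\mathcal A$ and equals $\langle w,\phi\rangle$ or $\sigma_\alpha(\langle w,\phi\rangle)$.

With random access, $\mathrm{poly}(d,(1-\gamma)^{-1},\varepsilon^{-1})$ queries always suffice for expected error $\varepsilon$. With local access, expected error below $\alpha(1-\alpha)/768$ can require $\exp(c_\alpha\min\{\sqrt d,(1-\gamma)^{-1}\})$ queries, once this minimum is at least $1/c_\alpha$. The hard instances here have exponentially many actions.

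Finally, we drop completeness.

**Theorem 5.4** (No gap under realizability alone)**.** Let $\mathcal F$ be homogeneous, fix $\mathcal A$, and let $\varepsilon\in(0,1]$. Suppose a random-access planner with query cost $N\ge1$ has expected error at most $\varepsilon$ on every realizable instance. Let $\bar{\mathcal F}\subseteq\mathcal F$ be a finite sup-norm cover of radius $\xi=\varepsilon^2/(36H^3N)$. Then Algorithm 2 with

$$\lambda=\frac{2H^2N}{\varepsilon},\qquad T=\Big\lceil\frac{400H^3N\ln(2|\bar{\mathcal F}|)}{\varepsilon^2}\Big\rceil$$

has expected error at most $7\varepsilon$ on every realizable instance, using only $T$ online episodes.

**Query cost** For linear functions with weights in $\mathbb B$, we can take $\ln|\bar{\mathcal F}|\le dH\ln(3/\xi)$. The minimax query costs under linear $Q^*$-realizability therefore satisfy

$$N_{\rm random}(7\varepsilon)\le N_{\rm local}(7\varepsilon)\le N_{\rm online}(7\varepsilon)\le\widetilde O\Big(\frac{dH^5}{\varepsilon^2}\big(1+N_{\rm random}(\varepsilon)\big)\Big).$$

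The class in Theorem 5.2 is homogeneous, has polynomial log-size, and its instances are realizable. By Theorem 5.4, this class is exponentially hard under all three protocols if only realizability is assumed. Adding completeness makes random access polynomial and leaves local access exponential.

**Remark 5.5.** The random-access planner does not rely on unreachable states. Deleting them preserves $\mathcal I=0$, so Theorem 5.1 still applies.

**Computational cost** All our results concern query cost. Algorithm 1 enumerates the state space and solves constrained regressions. We do not know an efficient implementation of Algorithm 2. The lower bounds allow unlimited computation.

### 5.1 Comparison to Existing Results

- *Comparison to Hao et al. [2022].* They pass from random to local access through a virtual algorithm whose Q-function is linear only on a covered set. Their Lemma 6.2 applies the IBE condition to this function. That step is valid in linear MDPs, but does not follow directly from the definition of IBE, which concerns only members of the class. Theorem 5.2 does not contradict their statement for linear classes. It shows that no class-independent argument can make the passage.
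- *Comparison to Wang et al. [2021].* They separate online access from simulator access under an action gap. That separation does not distinguish local from random access [Li et al., 2021]. To our knowledge, Theorem 5.2 gives the first exponential separation of these two protocols under completeness in which the upper bound holds for all feature maps. Theorem 5.4 shows that their separation needs an additional restriction on the instances, such as the gap.
- *Comparison to Weisz et al. [2021, 2022a].* We borrow their ideas of a hidden direction, a geometrically decaying signal, and guesses made one coordinate at a time. Their instances are hard under random access too, and are not complete. Ours must keep the backup of *every* candidate inside a class that is easy under random access. Linear functions with a ReLU bump were used by Dong et al. [2021] to show that optimism can over-explore in bandits.

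## 6 Proof Sketch

Steps 1–3 outline Theorem 5.2, and Step 4 outlines Theorem 5.4. Complete proofs are in Appendix A.

**Step 1: A signal that decays** The MDP has a secret unit vector $z$. In each round the agent moves a vector $x$, and at the end of round $j$ the optimal value is

$$B_j\,\sigma_\alpha(\langle z,x\rangle-t).$$

An uninformed agent stays on the shallow side of the kink, whereas the optimal policy can always cross to the steep side in the next round. The shallow slope of round $j$ is thus inherited from the steep slope of round $j+1$. This lets $B_j$ decay geometrically, so the final rewards seen by an uninformed agent reveal almost nothing.

**Step 2: Paying for the kink through a hidden track** The excess value on the steep side needs a source. An immediate reward would put a pure ReLU bump into $\mathcal F$, and such bumps are hard to find even with random access. Instead, crossing the kink opens a door. The agent may then pay a known toll and enter a track, where the signal travels at full strength to the last stage. A random-access planner can query the track directly. A local planner must first guess $z$.

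**Step 3: Wrong candidates become linear** Consider backing up the optimal value function of a wrong secret $y$ through the MDP with secret $z$. The door for $y$ does not open, so the kink at $y$ disappears. The door for $z$ does open, but this candidate values the track below the toll, so no kink appears at $z$. The backup is exactly linear, and all further backups stay linear. Two links therefore suffice for completeness.

**Step 4: Turning rare states into small features** If $G_1$ in (4.1) is large, there is an MDP in which informative states are rarely visited. Let $U(s)$ be the largest expected information that a policy can collect from $s$. We shrink the features of $s$ by $c(s)=\tau/(\tau+U(s))$ and reweight transitions by $c(s)/c(s')$, as in a Doob transform. Homogeneity preserves the Bellman equations, and the regret changes by at most a factor of two. Now *every* state is uninformative, so the instance is hard under random access. This reverses the use of leaking transitions by Wang et al. [2021].

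## 7 Discussion

Bellman completeness is a condition on all states, and our results show that a planner may be unable to use it without jumping to states it cannot find. Extending Confident-LSVI to richer classes therefore requires more than completeness and efficient sup-norm regression.

Our hard classes restrict the weights to finite sets. We do not know whether the separation persists for unconstrained weights. Theorem 5.4 uses rewards whose range exceeds that of the value functions, and it loses polynomial factors in $H/\varepsilon$. It would be useful to find the optimal factors, and to characterize the complete classes that are learnable with local access.

## A Proofs

### A.1 Proof of Theorem 5.1

At stage $h$, put $y=\mathcal Tf_{h+1}$. Each sample lies in $[-4,4]$ and has conditional mean $y(s,a)$. The algorithm forms at most $H(d_0+m^2)$ averages, which gives the query cost. By Hoeffding's inequality and a union bound, all averages satisfy $|\hat y-y|\le\eta$ with probability at least $1-\delta$. We work on this event, with sup norms taken over $\mathcal S_h\times\mathcal A$.

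Choose $j$ and $g^\circ\in\mathcal F_{h,j}$ with $\|g^\circ-y\|_\infty\le\mathcal I$. Since $g_j$ is a least-squares fit,

$$\|g_j-g^\circ\|_\rho\le2\|g^\circ-\hat y\|_\rho\le2(\eta+\mathcal I).$$

The two functions share a link. If $w$ is the difference of their weights, then $\alpha|\langle w,\phi\rangle|\le|g_j-g^\circ|\le|\langle w,\phi\rangle|$. Lemma B.1 therefore gives

$$E:=\|g_j-y\|_\infty\le\mathcal I+2\sqrt{2d}\,(\eta+\mathcal I)/\alpha\le4\sqrt d\,(\eta+\mathcal I)/\alpha.$$

By the selection rule, both $f_h$ and $g_j$ are within $E+\eta$ of $\hat y$ on $\mathcal D$. If they differ, their largest disagreement is attained on $\mathcal D$. Hence $\|f_h-g_j\|_\infty\le2(E+\eta)$, and

$$\|f_h-\mathcal Tf_{h+1}\|_\infty\le3E+2\eta\le\zeta:=14\sqrt d\,(\eta+\mathcal I)/\alpha.\tag{A.1}$$

Nonexpansiveness of $\mathcal T$ gives $V^*(s_1)\le V_{f_1}(s_1)+H\zeta$. Telescoping along the greedy policy $\pi$ gives $V_\pi(s_1)\ge V_{f_1}(s_1)-H\zeta$. The error is at most $2H\zeta$. □

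### A.2 Proof of Theorem 5.2

**Parameters** Write $\sigma=\sigma_\alpha$. For an integer $k\ge2$, set

$$t=\frac{1-\alpha}2,\qquad p=1-t,\qquad q=\lceil4/t^2\rceil,\qquad n=qk,\qquad B_j=\frac14\Big(\frac\alpha p\Big)^{j-1}.$$

Then $t<1/2$, $p-\alpha=t$ and $pB_{j+1}=\alpha B_j$.

Split $[n]$ into $k$ consecutive blocks of size $q$. Let $\mathcal Y\subset\mathbb R^n$ consist of the vectors that have at most one nonzero entry per block, equal to $1/\sqrt k$. Let $\mathcal K$ be its convex hull. Every $x\in\mathcal K$ is entrywise nonnegative and has $\|x\|\le1$.

**Lemma A.1.** There is a set $\mathcal Z\subseteq\mathcal Y$ of $\lfloor e^{kt^4/16}\rfloor$ unit vectors with pairwise inner products at most $t^2/2$. For every $x\in\mathcal K$, at most $2/t^2$ of them satisfy $\langle z,x\rangle\ge t$.

*Proof.* Draw the vectors independently, choosing one uniformly random coordinate in each block. The inner product of two is an average of $k$ independent Bernoulli variables with mean $1/q\le t^2/4$. By Hoeffding's inequality, it exceeds $t^2/2$ with probability at most $e^{-kt^4/8}$. A union bound proves the first claim.

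If $L$ of the vectors satisfy $\langle z,x\rangle\ge t$, their sum has norm at least $Lt$. Its squared norm is at most $L+L^2t^2/2$. Hence $L\le2/t^2$. □

**The MDPs** For $z\in\mathcal Z$, the MDP $M_z$ has actions $\{0,1\}$ and $k$ rounds. A round consists of $n$ *writing* stages, a *check* stage and an *exit* stage. The last round has no exit stage. States are of three kinds (*open*, *door* and *track*) and also record their stage.

An open state at a writing stage is a pair $(x,\kappa)\in\mathcal K\times\{0,1\}$, and the initial state is $(0,0)$. At the $i$-th writing stage, action 1 with $\kappa=0$ adds $t/\sqrt k$ to $x_i$ and sets $\kappa=1$. Otherwise nothing changes. If $i$ ends a block, $\kappa$ is then reset to 0. Call the result $(x',\kappa')$. The writing stages of a round thus let the agent replace $x$ by $x+ty$ for any $y\in\mathcal Y$.

The table gives all transitions of round $j$, the mean rewards, and features in $\mathbb R^n\times\mathbb R^n\times\mathbb R^2$. Outside the first row, the two actions coincide unless one is named.

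| Stage | State | Mean reward | Next state | Feature |
|---|---|---|---|---|
| writing | open $(x,\kappa)$ | $0$ | open $(x',\kappa')$ | $(x',0,1-\kappa',\kappa')$ |
| check, $j<k$ | open $x$ | $0$ | open $x$ if $\langle z,x\rangle<t$, else door $(x,z)$ | $(x,0,1,0)$ |
| exit | open $x$; door $(x,y)$, action 0 | $-\alpha tB_j$ | open $(px,0)$ | $(x,0,1,0)$ |
| exit | door $(x,y)$, action 1 | $-1-tB_j$ | track $y+B_jx$ | $(0,y+B_jx,0,1)$ |
| writing, exit | track $\psi$ | $0$ | track $\psi$ | $(0,\psi,0,0)$ |
| check, $j<k$ | track $\psi$ | $0$ | track $\langle z,\psi\rangle z$ | $(0,\psi,0,0)$ |
| check, $j=k$ | open $x$ | $B_k\sigma(\langle z,x\rangle-t)$ | none | $(x,0,1,0)$ |
| check, $j=k$ | track $\psi$ | $\langle z,\psi\rangle$ | none | $(0,\psi,0,0)$ |

Let $\mathcal S$ contain all states reachable when each transition may use any $z\in\mathcal Z$. This set is finite and closed under every $M_z$. Since $p\mathcal K+t\mathcal Y\subseteq\mathcal K$, we always have $x\in\mathcal K$. Also $\psi\ge0$ and $\|\psi\|\le5/4$, so all features have norm at most 2. Only the check stages depend on $z$.

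**The class** Let $\mathcal T^z$ be the Bellman operator of $M_z$. Starting from $\{0\}$ after the last stage, define

$$\mathcal F_h=\{\mathcal T^zf:z\in\mathcal Z,\ f\in\mathcal F_{h+1}\}.$$

Every $M_z$ then has $\mathcal I=0$, and $|\mathcal F_h|\le|\mathcal Z|^k$. We must show that these functions use only two links. A function on the check stage of round $j$ is called:

- *live for $y\in\mathcal Z$*, if it equals $B_j\sigma(\langle y,x\rangle-t)$ on open states and $\langle y,\psi\rangle$ on the track;
- *dead*, if it equals $\langle u,x\rangle+b$ on open states and $\langle\theta,\psi\rangle$ on the track, where $\theta\ge0$, $\|\theta\|\le1/2$ and

$$u\ge0,\qquad b\ge-B_j,\qquad\|u\|+b\le\alpha pB_j.\tag{A.2}$$

**Lemma A.2.** At every check stage, each member of $\mathcal F_h$ is live or dead, and the function $Q^*$ of $M_z$ is live for $z$. At every stage, each member of $\mathcal F_h$ equals $\langle w,\phi\rangle$ or $\sigma(\langle w,\phi\rangle)$ for some $\|w\|\le2$.

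*Proof.* At the last stage, $\mathcal T^z0$ is live for $z$. We take a live or dead function $f$ and follow its backups to the preceding check stage.

In both cases, $f$ equals $\chi(\langle u,x\rangle+b)$ on open states and $\langle\theta,\psi\rangle$ on the track, with $\chi\in\{\mathrm{id},\sigma\}$. If $f$ is live for $y$ in a round with scale $B$, then $(u,b,\theta)=(By,-tB,y)$. Always $\|u\|\le1/2$ and $\|\theta\|\le1$. Since $\langle\theta,\psi\rangle\ge0$, the track value is unchanged by $\chi$. So $f=\chi(\langle w,\phi\rangle)$ with $w=(u,\theta,b,0)$.

*Writing stages.* Suppose the next open state $(x',\kappa')$ has value $\chi(\langle u,x'\rangle+b_{\kappa'})$. Then the backup is $\chi(\langle w,\phi\rangle)$ with $w=(u,\theta,b_0,b_1)$. The increment $x'-x$ and the flag $\kappa'$ do not depend on $x$, and $\chi$ is increasing. Maximizing over the action therefore gives a value of the same form, with new offsets.

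Let $\omega=\max_{y'\in\mathcal Y}\langle u,y'\rangle\in[0,\|u\|]$. All offsets lie in $[b,b+t\omega]\subseteq[-1/4,1/4]$, so $\|w\|\le2$. At the first writing stage, the state $(x,0)$ has value $\chi(\langle u,x\rangle+b+t\omega)$.

*Exit stage.* Let $f$ belong to round $j+1$. We claim that at the exit stage of round $j$, the value at the open state $x$ is $\langle u',x\rangle+b'$, where $(u',b')$ satisfies (A.2).

If $f$ is live for $y$, then $\omega=B_{j+1}$. Since $\langle y,x\rangle\ge0$, the value is

$$-\alpha tB_j+B_{j+1}\sigma(p\langle y,x\rangle)=\alpha B_j(\langle y,x\rangle-t),\tag{A.3}$$

which satisfies (A.2). If $f$ is dead, then $u'=pu$ and $b'=b+t\omega-\alpha tB_j$. Hence

$$\|u'\|+b'\le\|u\|+b-\alpha tB_j\le\alpha(\alpha-t)B_j\le\alpha pB_j.\tag{A.4}$$

Moreover $b'\ge-(\alpha/p+\alpha t)B_j\ge-B_j$, because $1-\alpha/p=t/p\ge\alpha t$. This proves the claim.

The entire exit-stage function is therefore linear, with $w=(u',\theta,b',-1-tB_j)$ and $\|w\|\le2$.

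*Check stage.* Now apply $\mathcal T^z$. The track vector becomes $\langle\theta,z\rangle z$. At the door $(x,z)$, the two actions have values

$$v_0=\langle u',x\rangle+b',\qquad v_1=\langle\theta,z\rangle-1+B_j(\langle\theta,x\rangle-t).$$

The new value at the open state $x$ is $v_0$ if $\langle z,x\rangle<t$, and $\max\{v_0,v_1\}$ otherwise.

If $f$ is live for $z$, then $v_1=B_j(\langle z,x\rangle-t)$ and, by (A.3), $v_0=\alpha v_1$. The new function is live for $z$.

In every other case, $0\le\langle\theta,z\rangle\le1/2$. Since $B_j\le1/4$,

$$v_1\le-\tfrac12+B_j\le-B_j\le v_0.$$

The new value is thus $v_0$ at every open state, and the new function is dead. Induction over the rounds completes the proof. □

**Normalization** Divide all features by 2 and all mean rewards by 4. By homogeneity, features and weights now lie in $\mathbb B$, and each member of $\mathcal F_h$ extends to $\mathbb B$ through its representation. Let the last-stage rewards be $\pm1$-valued with the prescribed means, and let all other rewards be deterministic.

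**The lower bound** Let $M_0$ be the MDP on open states in which no door ever opens and the last reward has mean zero. At an open state, the responses of $M_0$ and $M_z$ can differ in two ways. A door may open, which requires $\langle z,x\rangle\ge t$. Or the last reward may differ, by at most $B_k$ in total variation.

By Lemma A.1, the total variation distance between the responses to any open query, averaged over $z$, is at most

$$\xi_0=\frac{2}{t^2|\mathcal Z|}+B_k.$$

A local planner run on $M_0$ queries only open states. If it makes at most $N$ queries, Lemma B.2 shows that its output laws satisfy $\operatorname{avg}_z\mathrm{TV}(\mathbb P_0,\mathbb P_z)\le N\xi_0$.

A policy $\pi$ reaches the first check stage at $x=ty$, where the law of $y\in\mathcal Y$ depends only on $\pi$. Put $\ell_z(\pi)=\mathbb E^\pi[1-\langle z,y\rangle]\in[0,1]$. By Lemma A.2, the normalized optimal value of that state in $M_z$ is $-\alpha t(1-\langle z,y\rangle)/16$. The choice $y=z$ gives 0, so the error of $\pi$ is at least $\alpha t\,\ell_z(\pi)/16$.

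Lemma A.1 gives $\operatorname{avg}_z\ell_z(\pi)\ge1-t-\xi_0\ge1/2-\xi_0$ for every $\pi$. For the planner's output $\hat\pi$, it follows that

$$\operatorname{avg}_z\mathbb E_z\,\ell_z(\hat\pi)\ge\tfrac12-(N+1)\xi_0.$$

An expected error below $\alpha t/64=\alpha(1-\alpha)/128$ on every $M_z$ therefore forces $N+1>1/(4\xi_0)=e^{\Omega_\alpha(k)}$.

The construction has dimension $2qk+2$ and horizon $k(qk+2)-1$. Given $d$ and $H$, take the largest $k$ that fits. Pad with zero coordinates and with final stages that have zero features and rewards. Then $k=\Omega_\alpha(\min\{d,\sqrt H\})$. □

### A.3 Proof of Theorem 5.3

**Upper bound** Start from any $f_0\in\mathcal F$, and apply the step of Algorithm 1 to all of $\mathcal S\times\mathcal A$, with discounted targets, $K$ times. By (A.1) and contraction,

$$\|f_K-Q^*\|_\infty\le\frac{\zeta+4\gamma^K}{1-\gamma}.$$

A greedy policy loses at most $2\|f_K-Q^*\|_\infty/(1-\gamma)$ [Singh and Yee, 1994]. Polynomial choices of $K$, $1/\eta$ and $1/\delta$ give expected error $\varepsilon$.

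**Lower bound** Start from the unnormalized construction in Section A.2, with $2k\le(1-\gamma)^{-1}$. Merge the writing and check stages of each round into one *guess* stage with action set $\mathcal Y$. Action $y$ at the open state $x$ has the feature, reward and transition of the check state $x+ty$. Track states behave as at a check stage. At exit stages, one action plays the role of action 1 and all others that of action 0.

In the last guess stage, replace $\sigma$ by the identity. The maximum over actions is still $B_k\langle z,x\rangle$, so no earlier backup changes. We still call this last function live for $z$. There are now $H'=2k-1$ stages, followed by an absorbing state with zero features and rewards.

Let $a_h=\gamma^{1-h}/24$, so $a_h\le1/8$ for $h\le H'$. Let $o_h=1/2$ on exit stages and on the last guess stage, and $o_h=0$ elsewhere. Replace each mean reward $R$ of stage $h$ by $a_hR+o_h-\gamma o_{h+1}$. The last rewards are again $\pm1$-valued. Since $\gamma a_{h+1}=a_h$, the discounted backup of $a_{h+1}f+o_{h+1}$ is $a_h\mathcal T^zf+o_h$, where $\mathcal T^z$ is the undiscounted operator.

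For each sequence $(z_1,\dots,z_{H'})\in\mathcal Z^{H'}$, let $\mathcal F$ contain the function that is zero at the absorbing state and equals

$$a_h\,\mathcal T^{z_1}\mathcal T^{z_2}\cdots\mathcal T^{z_{H'-h+1}}0+o_h$$

on stage $h$. A backup in $M_z$ prepends $z$ to the sequence and drops its last entry, so $\mathcal T\mathcal F\subseteq\mathcal F$. By Lemma A.2, the first term has absolute value at most $4a_h\le1/2$. On stages with $o_h=1/2$, the function is therefore affine in $\phi$ and takes values in $[0,1]$.

Give each stage its own block of coordinates holding $(\phi,1)/3$. The dimension is $O_\alpha(k^2)$. It remains to check that each member of $\mathcal F$ uses a single link on all stages.

- If $z_1\ne z_3$, every guess stage before the last is dead. The function is linear.
- If $z_1=z_3$, every guess stage before the last is live or is obtained from a dead function. In the latter case, (A.4) and $\alpha\le t$ make it nonpositive on open states. It is nonnegative on the track, which uses separate coordinates. A nonpositive linear function $\ell$ equals $\sigma(\ell/\alpha)$, and a nonnegative one equals $\sigma(\ell)$. So the whole function has the form $\sigma(\langle w,\phi\rangle)$.

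The information argument of Section A.2 applies with a reference MDP whose last reward has mean $1/2$. The first action $y$ has gap $a_1\alpha tB_1(1-\langle z,y\rangle)$. Thus expected error below $\alpha t/384$ requires $e^{\Omega_\alpha(k)}$ queries. Taking the largest admissible $k$ finishes the proof. □

### A.4 Proof of Lemma 4.1

By induction, $G_{h+1}$ is bounded. Let $\mathcal C$ be the closed convex hull of the vectors $\big(G_{h+1}(x'),(V_{f_{h+1}}(x'))_f\big)$ over $x'\in\mathcal X$. This set is compact. The supremum in (4.1) is the maximum over $(g,v)\in\mathcal C$ of

$$g-\lambda\operatorname{Var}_\mu[f_h(x,a)-v_f].$$

Let $(g^\circ,v^\circ)$ be a maximizer, and let $e_f$ be $f_h(x,a)-v_f^\circ$ minus its $\mu$-mean. Then $|e_f|\le4$, $\mathbb E_\mu e_f=0$, and

$$g^\circ=G_h(x,a)-\mathbb E_\mu\Delta_{f,h}(x,a)+\lambda\mathbb E_\mu e_f^2.$$

First-order optimality gives, for every $x'$,

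$$G_{h+1}(x')-g^\circ+2\lambda\,\mathbb E_\mu\big[e_f(V_{f_{h+1}}(x')-v_f^\circ)\big]\le0.$$

Because $\mathbb E_\mu e_f=0$, the last expectation equals $\mathbb E_\mu e_f^2-\mathbb E_\mu[e_f\delta_f]$ for every $r$. Substituting this and the expression for $g^\circ$ proves the lemma. □

### A.5 Proof of Theorem 5.4

**Lemma A.3.** Under the hypotheses of Theorem 5.4, $G_1(x)\le4.2\varepsilon$ for every $\mu$ and every $x\in\mathcal X$.

*Proof.* Suppose $0<\Gamma<G_1(x_1)$. For each $(h,x,a)$, choose $\nu$ within $(G_1(x_1)-\Gamma)/H$ of the supremum in (4.1). Starting from $s_1=(1,x_1)$, these choices generate finitely many states $s=(h,x)$ and a transition kernel $P$. Define

$$R_f(s,a)=f_h(x,a)-PV_{f_{h+1}}(s,a)\in[-2,2],\qquad v(s,a)=\operatorname{Var}_\mu R_f(s,a).$$

Telescoping (4.1) shows that every policy $\pi$ satisfies

$$\mathbb E^{P,\pi}\sum_h\big(\mathbb E_\mu\Delta_{f,h}-\lambda v\big)(s_h,a_h)\ge\Gamma.\tag{A.5}$$

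Let $U$ be the optimal value function for the reward $v$ under $P$, so that $U(s)\ge v(s,a)+PU(s,a)$. Since $\Delta\le2$, inequality (A.5) gives $U(s_1)\le\tau:=2H/\lambda=\varepsilon/(HN)$.

*A family of realizable instances.* For $s=(h,x)$, set

$$c(s)=\frac{\tau}{\tau+U(s)},\qquad\phi(s,a)=c(s)x_a,\qquad P'(s'|s,a)=P(s'|s,a)\frac{c(s)}{c(s')}.$$

The total mass of $P'(\cdot|s,a)$ is $(\tau+PU(s,a))/(\tau+U(s))\le1$. Send the remaining mass to a chain of sink states with zero features and zero rewards.

Let $M_f$ have kernel $P'$ and, outside the sinks, $\pm3$-valued rewards of mean $c(s)R_f(s,a)$. By homogeneity, $f$ vanishes on the sinks, and

$$f_h(\phi(s,a))=c(s)R_f(s,a)+\sum_{s'=(h+1,x')}P'(s'|s,a)\,c(s')V_{f_{h+1}}(x').$$

This is the Bellman optimality equation of $M_f$, so $Q^*=f$. Let $M_0$ be defined in the same way with mean rewards $c\,\mathbb E_\mu R_f$.

*Every query is uninformative.* Take two $\pm3$-valued laws with means $m_0,m_1\in[-2,2]$. Their KL divergence is at most their $\chi^2$ divergence, which is $(m_0-m_1)^2/(9-m_1^2)\le(m_0-m_1)^2/5$. At any pair, the $\mu$-average of the divergence from $M_0$ to $M_f$ is thus at most

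$$\frac{c(s)^2v(s,a)}5\le\frac{\tau^2U(s)}{5(\tau+U(s))^2}\le\frac\tau{20}.$$

All these instances share $\mathcal S$ and $\phi$. For the assumed planner, Lemma B.2 gives $\mathbb E_\mu\mathrm{KL}(\mathbb P_0\|\mathbb P_f)\le N\tau/20$.

*Every policy has large average error.* Let $Y_f(\pi)\in[0,2H]$ be the error of $\pi$ in $M_f$. A sink-free path ending at $s_h$ has probability under $P'$ equal to $c(s_1)/c(s_h)$ times its probability under $P$. By (3.1),

$$Y_f(\pi)=\mathbb E^{P',\pi}\sum_hc(s_h)\Delta_{f,h}=c(s_1)\,\mathbb E^{P,\pi}\sum_h\Delta_{f,h},$$

where sinks contribute zero. Since $c(s_1)\ge1/2$, inequality (A.5) gives $\mathbb E_\mu Y_f(\pi)\ge\Gamma/2$ for every $\pi$.

Apply the last part of Lemma B.2 to $Y_f(\hat\pi)/(2H)$ and average over $f\sim\mu$:

$$\frac\Gamma2\le\mathbb E_\mu\mathbb E_0Y_f(\hat\pi)\le2H\cdot\frac{N\tau}{20}+2\varepsilon=2.1\varepsilon.$$

Letting $\Gamma$ increase to $G_1(x_1)$ proves the lemma. □

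We now analyze Algorithm 2. Fix episode $i$ and put $S_i=\sum_h\mathbb E_{\mu_i}e_{f,h}^2$. Summing Lemma 4.1 along the episode and using Lemma A.3 gives, for every trajectory,

$$\mathbb E_{\mu_i}L_i(f)\le4.2\varepsilon-\lambda S_i.$$

Since $|\delta_{f,h}|\le5$, we have $|\beta L_i(f)|\le42\lambda H\beta\le1$. The Cauchy–Schwarz inequality gives

$$\mathbb E_{\mu_i}L_i(f)^2\le8H^2+200\lambda^2HS_i.$$

Now use $\exp(u)\le1+u+u^2$ for $|u|\le1$. The terms in $S_i$ cancel because $200\beta\lambda^2H=\lambda$, leaving

$$\ln\mathbb E_{\mu_i}\exp(\beta L_i(f))\le\beta(4.2\varepsilon+8\beta H^2)\le5\beta\varepsilon.$$

Summing over episodes shows that, for every $f\in\bar{\mathcal F}$,

$$\sum_{i=1}^TL_i(f)\le5\varepsilon T+\frac{\ln|\bar{\mathcal F}|}{\beta}\le6\varepsilon T.\tag{A.6}$$

Take $f\in\bar{\mathcal F}$ within $\xi$ of $Q^*$. Its gaps $\Delta_{f,h}$ are within $2\xi$ of the true gaps. Given the history up to $(s_h,a_h)$, the number $e_{f,h}$ is fixed, and the conditional mean of $\delta_{f,h}$ has absolute value at most $2\xi$. By (3.1),

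$$\mathbb EL_i(f)\ge\mathbb E\big[V^*(s_1)-V_{\pi_i}(s_1)\big]-(2+16\lambda)H\xi.$$

The last term is at most $18\lambda H\xi=\varepsilon$. Together with (A.6), this bounds the expected error of the returned policy by $7\varepsilon$. □

## B Auxiliary Lemmas

**Lemma B.1** (Approximate optimal design; Todd [2016], Kitamura et al. [2023, Section 3.2])**.** Every finite set $\Phi\subset\mathbb R^d$ carries a distribution $\rho$, supported on at most $d_0=4d\log\log(d+4)+28$ points, such that

$$\max_{v\in\Phi}\langle w,v\rangle^2\le2d\sum_v\rho(v)\langle w,v\rangle^2\qquad\text{for all }w\in\mathbb R^d.$$

The cited result bounds the leverage scores of $\rho$ by $2d$. The form above follows by applying it in the span of $\Phi$ and using Cauchy–Schwarz.

**Lemma B.2** (Change of measure)**.** Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of a planner's transcript and output under simulators $M_0$ and $M_1$. Let $X_1,X_2,\dots$ be its at most $N$ queries. Then

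$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\mathbb E_0\sum_i\mathrm{TV}\big(M_0(X_i),M_1(X_i)\big),\qquad\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\mathbb E_0\sum_i\mathrm{KL}\big(M_0(X_i)\|M_1(X_i)\big).$$

Moreover, $\mathbb E_0Y\le\mathrm{KL}(\mathbb P_0\|\mathbb P_1)+2\mathbb E_1Y$ for every random variable $Y\in[0,1]$.

*Proof.* For the first bound, couple the responses optimally until they first differ. The second is the chain rule. The third follows from the Donsker–Varadhan inequality $\mathbb E_0Y\le\mathrm{KL}(\mathbb P_0\|\mathbb P_1)+\ln\mathbb E_1\exp(Y)$, together with $\exp(Y)\le1+2Y$. □
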